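# A linear-work algorithm of optimal depth for the projection of a point on the intersection of a fixed number of hyperplanes and a box in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized parallel algorithm that computes the exact projection of a point on the intersection of $k$ hyperplanes and a box in $\mathbb R^n$, for any fixed $k$. On a CREW PRAM with real arithmetic, it performs $O(n)$ expected operations in $O(\log n\log^*n)$ expected parallel steps, and its answer is always correct. For $k=2$, Santiago et al. obtained $O(n^2\log n)$ operations, and a linear sequential bound for fixed $k$ is due to Megiddo and Tamir. Our algorithm keeps the linear operation count and matches, for every fixed $k$, the parallel time known for one-dimensional weighted selection. This time is optimal among algorithms of linear expected work that use arithmetic operations, comparisons and integer constants of $O(\log n)$ bits.

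**Keywords** Orthogonal projections · Separable quadratic programming · Parallel algorithms · Random sampling

**Mathematics Subject Classification** 90C20 · 68W10 · 68Q17

## 1 Introduction

The projection on one hyperplane and a box can be computed in linear time [see Brucker (1984) and Maculan et al. (2003)]. Santiago et al. (2019) solved the problem with two hyperplanes in $O(n^2\log n)$ operations and proposed an extension to more hyperplanes as future work. The best sequential bound is in fact $O(n)$ for every fixed number $k$ of hyperplanes. It was proved by Megiddo and Tamir (1993), using the multidimensional search of Megiddo (1984).

Thus the order of the number of operations, or *work*, cannot be improved. What remains is the number of parallel steps, or *depth*. For weighted selection, which is the search underlying the case $k=1$, Hayashi et al. (1997) obtained linear work and depth $O(\log n\log^*n)$. Chen and Xu (2002) obtained the same bounds for linear programs in two variables. Linear programs in any fixed number of variables also have very fast randomized parallel algorithms (Alon and Megiddo 1994). These rely on the optimum being determined by a few constraints, whereas the multipliers of a projection problem may depend on all $n$ coordinates.

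In this paper, we show that for every fixed $k$ the projection can be computed with $O(n)$ expected work and $O(\log n\log^*n)$ expected depth (Theorems 9 and 10). The number of hyperplanes affects only the constant factors. We know of no earlier algorithm with these bounds for any $k\ge2$. Unlike the algorithms of Santiago et al. and of Megiddo and Tamir, ours is randomized.

As in those works, we search for the Lagrangian multipliers. A search by recursion on the dimension multiplies the depths of $k$ nested searches. We avoid this product by learning the position of the multipliers at about $\log^*n$ resolutions simultaneously. A typical round makes progress at some resolution, although we do not know at which one.

Several ingredients are borrowed. Iterative reweighting is due to Clarkson (1995). The use of the cells of a cutting as implicit constraints follows Chan (2004), and resolutions that grow like a tower appear in the selection algorithm of Cole (1988b). The new steps are the simultaneous reweighting (Lemma 7) and the schedule that keeps the work linear (Lemma 8).

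Section 2 defines the problem and the model. Section 3 presents the algorithm, with its correctness and complexity. Section 4 complements it with a matching lower bound, Sect. 5 gives an application, and Sect. 6 concludes.

Throughout, $J=\{1,\dots,n\}$, logarithms are binary, and $\log^*n$ is the number of logarithms needed to bring $n$ down to at most 1. Constants may depend on $k$, and $n$ is sufficiently large.

## 2 The problem

Let $\bar x,\ell,d\in\mathbb R^n$ with $\ell\le d$, and let $a_1,\dots,a_n,b\in\mathbb R^k$. We consider

$$
(P)\qquad \min\ \tfrac12\sum_{i\in J}(x_i-\bar x_i)^2\quad\text{s.t.}\quad\sum_{i\in J}x_ia_i=b,\qquad \ell_i\le x_i\le d_i,\ i\in J .
$$

We assume neither feasibility nor general position. For $y\in\mathbb R^k$, define

$$
x_i(y)=\min\{\max\{\bar x_i-a_i^Ty,\ell_i\},d_i\},\qquad
f_i(y)=\frac{b^Ty}{n}+\max_{\ell_i\le\xi\le d_i}\Big\{-\xi a_i^Ty-\tfrac12(\xi-\bar x_i)^2\Big\}.
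$$

The maximum is attained only at $\xi=x_i(y)$. Hence $f_i$ is convex and differentiable, with gradient $b/n-x_i(y)a_i$. Write $F_I=\sum_{i\in I}f_i$ and $F=F_J$.

**Lemma 1** *Problem (P) is feasible if and only if $\nabla F$ has a zero. For every zero $y$, the solution of (P) is $x(y)$.*

*Proof* The constraints are linear and the objective is convex, so the KKT conditions are necessary and sufficient. They state that $x=x(y)$ and $\sum_i x_i(y)a_i=b$ for some $y$. □

Substituting $\xi=\ell_i$, $\xi=\bar x_i-a_i^Ty$ or $\xi=d_i$ gives three convex polynomials of degree at most two, the *pieces* of $f_i$. The piece that applies at $y$ is determined by the signs of the two *forms* of index $i$,

$$\bar x_i-\ell_i-a_i^Ty\qquad\text{and}\qquad\bar x_i-d_i-a_i^Ty .$$

We regard these as linear functions of $(y,1)\in\mathbb R^{k+1}$.

Our model is the CREW PRAM, with work counting the operations actually executed. Real numbers are handled by $+,-,\times,/$ and comparisons. Integers have $O(\log n)$ bits and can be drawn uniformly from a given range.

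For lists of length $m\le n^{O(1)}$, the following standard tasks have depth $O(\log n)$. Sums and prefix sums take $O(m)$ work. Sorting takes $O(m\log n)$ work (Cole 1988a). Sorting by integer keys bounded by $\log^{O(1)}n$ takes $O(m+\log n)$ work, using a constant number of counting-sort passes with radix $\lceil\log n\rceil$.

## 3 An algorithm with $O(n)$ work and $O(\log n\log^*n)$ depth

### 3.1 Basic results

We first construct convex lower bounds on $F$ that have short descriptions. We then show how to minimize a maximum of such bounds when a logarithmic factor in the work is acceptable.

#### 3.1.1 Cells and envelopes

A *cell* is a polyhedron $\sigma=\{y:(y,1)\in\operatorname{cone}(z_0,\dots,z_k)\}$, where the *generators* $z_j\in\mathbb R^{k+1}$ are linearly independent and have nonnegative last coordinates. An index *crosses* $\sigma$ if one of its forms is positive at one generator and negative at another. If $i$ does not cross $\sigma$, the signs at the generators identify a piece that agrees with $f_i$ on $\sigma$, in value and gradient.

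The next construction is standard. We call its result a *cutting* with parameter $r$.

**Lemma 2** *There is an integer constant $\kappa$ with the following property. Given a list of $m$ indices and a sufficiently large integer $r$, we can construct, with $r^{O(1)}$ work and $O(\log r)$ depth:*

1. *a family $\mathcal A$ of at most $r^\kappa$ cells that cover $\mathbb R^k$;*
2. *a family $\mathcal B$ of at most $r^\kappa$ hyperplanes that contain all facets of these cells;*
3. *a structure that assigns to any index, in $O(\log r)$ operations, one of at most $r^\kappa$ types, where the type determines the signs of its forms at all generators.*

*The largest number of list entries crossing one cell exceeds $m/r$ with probability at most $1/r$. In particular, its expectation is at most $2m/r$.*

*Proof* Draw $r^2$ entries independently. The kernels of their nonzero forms, together with the coordinate hyperplanes, divide the upper halfspace of $\mathbb R^{k+1}$ into pointed cones. Enumerate the rays in this halfspace that are determined by $k$ of these hyperplanes. Keep every cell generated by such rays that no drawn entry crosses. By Carathéodory's theorem, these cells cover $\mathbb R^k$.

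The sets of entries crossing a cell form a range space of bounded VC dimension. The $\varepsilon$-net theorem (Haussler and Welzl 1987) says that the sample meets every range with more than $m/r$ entries, except with probability $r^{O(1)}2^{-r/2}\le1/r$.

To find a type, we locate two coefficient vectors in the arrangement of hyperplanes dual to the generators. We use the slab structure of Dobkin and Lipton (1976). It is built by $O(1)$ stages of pairwise intersection, projection and sorting. □

We will repeatedly sort list entries by keys that include their types. Entries with equal keys form a *class*. For each class, we store its size and three polynomials, namely the sums of the pieces of each kind.

If no index of $I$ crosses $\sigma$, define the *envelope*

$$E(I,\sigma)(y)=\sup_{p\in\sigma}\{F_I(p)+\nabla F_I(p)^T(y-p)\}.$$

Let $\lambda=(\lambda_1,\dots,\lambda_q)$ be any sequence of cells. Let $I_j$ consist of the indices for which $\lambda_j$ is the first cell not crossed, and let $I_\infty$ consist of those that cross every cell. Define

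$$G_\lambda=\sum_{j=1}^qE(I_j,\lambda_j)+F_{I_\infty}.$$

**Lemma 3** *The following hold.*

1. *The envelope $E(I,\sigma)$ is convex and at most $F_I$, with equality on $\sigma$. At each point it equals one of $O(1)$ quadratics. These can be computed in $O(1)$ operations from $\sigma$ and the quadratic $Q$ that agrees with $F_I$ on $\sigma$.*
2. *We have $G_\lambda\le F$, with equality at points common to all cells of $\lambda$.*
3. *If $\lambda'$ is obtained from $\lambda$ by inserting cells that contain $y$, then $G_{\lambda'}(y)\ge G_\lambda(y)$.*

*Proof* An envelope is a supremum of tangent planes of $F_I$. This gives the first statement of Assertion 1, and also Assertion 2. Moreover,

$$E(I,\sigma)(y)=Q(y)-\min_{p\in\sigma}\tfrac12(y-p)^T\nabla^2Q\,(y-p).$$

The minimum is attained in the relative interior of some face, so it equals the minimum over the affine hull of that face. The latter is a quadratic in $y$, obtained by Gaussian elimination.

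For Assertion 3, the set assigned to an old cell $\sigma$ shrinks from $I$ to some $I'\subseteq I$. Since tangent planes lie below a convex function, $E(I,\sigma)\le E(I',\sigma)+F_{I\setminus I'}$. Thus $G_\lambda(y)$ is at most the sum of the values $E(I',\sigma)(y)$ over the old cells, plus $f_i(y)$ for every remaining index. In $G_{\lambda'}$, each remaining index is assigned to a cell containing $y$ or crosses every cell. Hence this sum equals $G_{\lambda'}(y)$. □

#### 3.1.2 Min–max programs

We restrict $y$ to the cube $C=[-\Omega,\Omega]^k$, where $\Omega$ is a large number discussed below. For a finite nonempty family $\mathcal G$ of convex functions on $\mathbb R^k$ and a polyhedron $R$, let

$$\operatorname{opt}(\mathcal G,R)=\min_{y\in R\cap C}\Big(\max_{G\in\mathcal G}G(y),\ y\Big).$$

Such vectors are always compared lexicographically. The optimum is $\infty$ if $R\cap C$ is empty.

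**Lemma 4** *For every pair $(v,p)$ and convex function $G$, the set $\{y:(G(y),y)<(v,p)\}$ is convex. Every family $\mathcal G$ has a subfamily of at most $k+1$ functions, called a basis, with the same optimum over $R$.*

*Proof* Take two points of the set. If $G<v$ at one of them, then $G<v$ strictly between them. Otherwise both precede $p$, and so does the segment joining them, on which $G\le v$.

Now let $(v,p)$ be the optimum, which we may assume finite. The sets associated with the members of $\mathcal G$ have no common point in $R\cap C$. By Helly's theorem, the same holds for at most $k+1$ of them, and these form a basis. □

The following lemma is the usual sample-compression argument.

**Lemma 5** *Let $\rho$ be a sufficiently large integer, and let $S$ consist of $\rho^3$ independent draws from a distribution $\mu$ on a finite set. Suppose that at most $\rho$ real functions on this set are attached in advance to each nonempty sequence of at most $k+1$ elements. With probability at least $1-\rho^{-2}$, every function $u$ attached to a subsequence of $S$ satisfies*

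$$\mu\{\sigma:u(\sigma)>\max\nolimits_Su\}\le\rho^{-2}.$$

*Proof* Fix the positions of the subsequence, condition on those draws, and fix $u$. Let $\theta$ be the largest value with $\mu\{u\ge\theta\}>\rho^{-2}$. The inequality fails only if all other draws have $u<\theta$. The total failure probability is therefore at most $\rho^{3k+4}(1-\rho^{-2})^{\rho^3-k-1}\le\rho^{-2}$. □

A *term* is a sum of $O(\log^*n)$ envelopes and one function $F_I$, where $I$ is given as a list. A *program* consists of a family of terms and a polyhedron with $O(\log^*n)$ inequalities. Its *size* is the total length of its lists.

Optima of programs may be irrational. We handle them by quantifier elimination in the following form (Basu et al. 2006). If the degrees and the number of variables are bounded, a first-order formula of length $s$ can be converted into an equivalent quantifier-free formula of bounded degree in $s^{O(1)}$ arithmetic operations and comparisons.

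Consider a program with at most $k+1$ terms and size zero. By listing the choices of quadratics in Lemma 3, we describe its optimum by such a formula of length $2^{O(\log^*n)}$, with $\Omega$ as a variable. Eliminate all variables except $\Omega$ and one coordinate of the optimum. That coordinate is an isolated solution, so it is a root of one of the resulting polynomials. Further eliminations identify the polynomial and the position of the root for all large $\Omega$.

This takes $2^{O(\log^*n)}=o(\log n)$ operations and gives a description of constant size. Afterwards, any first-order statement of constant size about $O(1)$ such points is decided in $O(1)$ operations.

We answer every test as for all sufficiently large $\Omega$. On a fixed input, one attempt of our algorithm will have only finitely many possible executions. Hence a single real $\Omega$ agrees with all the answers, and we use it in the analysis. We also take it so large that $C$ contains a minimizer of $F$, if one exists.

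**Lemma 6** *There is a constant $\delta>0$ and a procedure that, given a program with at most $n^\delta$ terms and size $m\le n^2$, uses $O(m\log n+\sqrt n)$ work and $O(\log n)$ depth. It either returns the optimum or reports failure, the latter with probability $O(n^{-\delta})$.*

*Proof* Let $\rho=\lfloor n^\delta\rfloor$. We give a recursion for programs with at most $\rho^3$ terms, after checking that $R\cap C\ne\emptyset$. If $m=0$, solve all subfamilies of at most $k+1$ terms in parallel and return the largest optimum.

Otherwise, build a cutting with parameter $\rho^4$ for the concatenated lists. Report failure if more than $m/\rho^4$ entries cross some cell. Replace every term $G_0+F_I$ by the terms

$$G_0+E(I\setminus I_\sigma,\sigma)+F_{I_\sigma},\qquad\sigma\in\mathcal A,$$

where $I_\sigma$ contains the entries of $I$ crossing $\sigma$. Their maximum is the original term. Give all new terms weight 1, and repeat the following iteration.

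Draw $\rho^3$ terms in proportion to their weights, and recursively compute their optimum $(v,y)$. This program has size at most $m/\rho$. Call a term *violated* if its value at $y$ exceeds $v$. If none is violated, return $(v,y)$. If the violated terms carry more than a fraction $1/\rho$ of the weight, report failure. Otherwise, multiply their weights by $\rho$.

The point $y$ is determined by at most $k+1$ draws. By Lemma 5, an iteration therefore fails with probability at most $\rho^{-2}$.

Fix a basis of the new terms. If none of its members is violated, then $(v,y)$ is the optimum of the whole program. Hence, after $j$ reweightings, some member has weight at least $\rho^{j/(k+1)}$. The total weight is at most $2^j\rho^{3+4\kappa}$, so $j=O(1)$. The recursion also has $O(1)$ levels, each adding one envelope to a term.

To construct and evaluate the new terms, sort the entries by original term, type and, once $y$ is known, the piece that applies at $y$. The class sums give all envelopes and values, and the required lists are unions of classes. This takes $O(m\log n)+\rho^{O(1)}$ work and $O(\log n)$ depth. The exponent of $\rho$ depends only on $k$, so a small $\delta$ gives the stated bound. □

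### 3.2 The algorithm

**Resolutions.** Let $\rho_T=\lceil\log n\rceil$ and $\rho_{c-1}=\lceil\log\rho_c\rceil$. We stop at the last term that is at least a large constant, and number the terms so that this one is $\rho_1$. Then $\rho_1=O(1)$ and $T=\Theta(\log^*n)$. Since $\rho_c>2^{\rho_{c-1}-1}$, the constant can be chosen so that

$$
(\rho_1\cdots\rho_{c-1})^{e}\le\rho_c,\qquad \rho_c\ge(4k+4)^c,\qquad\sum_{c}\frac1{\log\rho_c}\le\frac1{2k+2}.\tag{1}
$$

Here $e$ is any exponent fixed in advance in terms of $k$.

Let $h$ be the first index with $\rho_h\ge T$. For large $n$ we have $1<h<T$, and

$$\rho_h\le2^T,\qquad(4k+4)^h=O(T).\tag{2}$$

Levels $1,\dots,h$ involve long lists and will be updated rarely. Levels $h+1,\dots,T$ will be updated in every round. All cuttings below are built for the list $J$.

**The first $h$ levels.** Put $e_j=4+\kappa(e_0+\dots+e_{j-1})$ for $0\le j\le k$. For each $s\le h$, build cuttings $(\mathcal A_{s,j},\mathcal B_{s,j})$ with parameters $\rho_s^{e_j}$.

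We form a fixed tree whose nodes carry flats, that is, affine subspaces. The root has level 0 and flat $\mathbb R^k$. Consider a node of level $s-1<h$ with flat $H$. It has a child of *rank* $j\in\{0,\dots,k\}$ for every choice of $B_0\in\mathcal B_{s,0},\dots,B_{j-1}\in\mathcal B_{s,j-1}$ such that

$$H\cap B_0\cap\dots\cap B_{j-1}$$

is nonempty and has dimension $\dim H-j$. This intersection is the flat of the child. In particular, the child of rank 0 has flat $H$.

Every node of level $s\ge1$ and rank $j$ holds a cell of $\mathcal A_{s,j}$, which changes over time. For a node $\nu$, let $\pi(\nu)$ be the sequence of cells on the path from the root to $\nu$. Their intersection is the *region* $R(\nu)$, and the *list* of $\nu$ consists of the indices crossing all of them. We also store the envelope, over the cell of $\nu$, of the indices that are in the list of its parent but not in its own.

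To *refresh* level $s$, given a family $\mathcal G$ of terms, we compute $\operatorname{opt}(\mathcal G,H)$ for the flat $H$ of every node of that level. Each node receives a cell containing its optimal point, or any cell if the optimum is $\infty$. We then recompute the lists and envelopes of levels $s,\dots,h$.

**The remaining levels.** For $h<c\le T$, build a cutting $\mathcal A_c$ with parameter $\rho_c^8$. Its cells carry weights. Each round draws a sample $S_c$ from $\mathcal A_c$ and uses sequences of the form

$$\lambda=(\pi(\nu),\ \sigma_{h+1},\tau_{h+1},\ \dots,\ \sigma_{T-1},\tau_{T-1},\ \sigma_T),\tag{3}$$

where $\nu$ is a leaf and $\sigma_c,\tau_c\in\mathcal A_c$.

Suppose that a point $y_\nu\in R(\nu)$ has been computed. For $\omega=(\sigma_{h+1},\dots,\sigma_T)$, define $g_\nu(\omega)=G_\lambda(y_\nu)$, where $\lambda$ is (3) and each $\tau_c$ is the first cell of $\mathcal A_c$ containing $y_\nu$. The cells $\tau_c$ serve to make these values cheap to compute for all $\omega$.

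For every prefix $\alpha\in\mathcal A_{h+1}\times\dots\times\mathcal A_{c-1}$, define a function on $\mathcal A_c$ by

$$u_{\nu,\alpha}(\sigma)=\max_{\beta\in S_{c+1}\times\dots\times S_T}g_\nu(\alpha,\sigma,\beta).$$

A cell $\sigma\in\mathcal A_c$ is *marked* if

$$u_{\nu,\alpha}(\sigma)>\max\nolimits_{S_c}u_{\nu,\alpha}\quad\text{for some }\nu\text{ and }\alpha.\tag{4}$$

Finally, define

$$w_s=\Big\lceil\frac T{(2k+2)^s}\Big\rceil,\qquad U_h=1,\qquad U_{s-1}=(k+1)(w_s+U_s),\qquad N=16\kappa(k+1)T+2U_0.$$

By (2), $U_0\le T+(h+1)(k+1)^h=O(T)$. Hence $N=O(T)$.

---

**Algorithm 1** Projection on $k$ hyperplanes and a box

1. Build the cuttings and the tree. Give the nodes arbitrary cells and compute their lists and envelopes. Set all weights to 1 and $\mathcal G\leftarrow\emptyset$.
2. **for** $t=1,\dots,N$ **do**
3. &emsp;For each $c>h$, form $S_c$ by $\rho_c^3$ independent draws from $\mathcal A_c$, in proportion to the weights.
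4. &emsp;Add to $\mathcal G$ all $G_\lambda$ with $\lambda$ as in (3), $\sigma_c\in S_c$, and $\nu$ and the $\tau_c$ arbitrary.
5. &emsp;For each leaf, compute $(v_\nu,y_\nu)=\operatorname{opt}(\mathcal G,R(\nu))$. Ignore leaves with optimum $\infty$.
6. &emsp;For each $c>h$, multiply the weight of every marked cell of $\mathcal A_c$ by $\rho_c$.
7. &emsp;Refresh every level $s\le h$ for which $w_s$ divides $t$.
8. **end for**
9. Compute $(v,y)=\operatorname{opt}(\mathcal G,\mathbb R^k)$. If $F(y)>v$, start again.
10. If $\nabla F(y)=0$, return $x(y)$. Otherwise, return "infeasible".

---

All optima are computed by Lemma 6, and we also start again if a call reports failure. One execution of Lines 1–9 is an *attempt*. In the next two lemmas we imagine that every call returns its optimum. Failures are accounted for afterwards.

Let $(v^*,y^*)=\operatorname{opt}(\{F\},\mathbb R^k)$. Call a round *productive* if $(v_\nu,y_\nu)<(v^*,y^*)$ for some leaf $\nu$. The algorithm does not need to recognize such rounds.

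**Lemma 7** *With probability $1-o(1)$, at least $U_0$ rounds of an attempt are unproductive.*

*Proof* By Lemma 3, $F$ is the maximum of the functions $G_\omega$ with $\omega\in\mathcal A_{h+1}\times\dots\times\mathcal A_T$. Fix a basis of this family, and call the cells occurring in its sequences *targets*. There are at most $k+1$ targets on each level.

We first show that a productive round marks a target. Suppose that $(v_\nu,y_\nu)<(v^*,y^*)$. The basis has optimum $(v^*,y^*)$, so one of its sequences $\omega^*=(\sigma^*_{h+1},\dots,\sigma^*_T)$ satisfies $G_{\omega^*}(y_\nu)>v_\nu$. The cells of $\pi(\nu)$ and the chosen cells $\tau_c$ all contain $y_\nu$. Assertion 3 of Lemma 3 therefore gives

$$g_\nu(\omega^*)>v_\nu .$$

On the other hand, $g_\nu(\omega)\le v_\nu$ for every $\omega\in S_{h+1}\times\dots\times S_T$, because the corresponding term belongs to $\mathcal G$.

We now pass from the samples to $\omega^*$ one level at a time, as in a hybrid argument. For $h\le c\le T$, put

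$$p_c=\max_{\beta\in S_{c+1}\times\dots\times S_T}g_\nu(\sigma^*_{h+1},\dots,\sigma^*_c,\beta).$$

Then $p_h\le v_\nu<p_T$, so $p_c>p_{c-1}$ for some $c$. For $\alpha=(\sigma^*_{h+1},\dots,\sigma^*_{c-1})$, this is exactly inequality (4) for $\sigma_c^*$.

Next we show that the marked cells have little weight. Fix a round and a level $c$, and condition on the past and on the samples of the other levels. The functions $u_{\nu,\alpha}$ depend on $S_c$ only through $y_\nu$. By Lemma 4, $y_\nu$ is unchanged when $S_c$ is replaced by a suitable nonempty subsequence of at most $k+1$ draws.

Attach to each such short sequence the functions $u_{\nu,\alpha}$ that it would produce in place of $S_c$. By (1), there are at most $\rho_c$ pairs $(\nu,\alpha)$. Lemma 5 shows that, except with probability $\rho_c^{-2}$, each pair marks at most a fraction $\rho_c^{-2}$ of the weight. In that case, Line 6 at most doubles the total weight of the level.

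Since $N\sum_{c>h}\rho_c^{-2}=o(1)$, with probability $1-o(1)$ this holds in all rounds and on all levels. The final weight of level $c$ is then at most $2^N\rho_c^{8\kappa}$. Thus each of its cells is marked at most $N/\log\rho_c+8\kappa$ times. By (1), the number of productive rounds is at most

$$(k+1)\sum_{c>h}\Big(\frac N{\log\rho_c}+8\kappa\Big)\le\frac N2+8\kappa(k+1)T=N-U_0.\qquad\square$$

Unproductive rounds make progress of another kind. Consider the set

$$W=\Big\{y\in C:\ \big(\max_{G\in\mathcal G}G(y),\,y\big)<(v^*,y^*)\Big\},$$

with $W=C$ at the start. It is convex by Lemma 4, and it shrinks as $\mathcal G$ grows. After an unproductive round, it misses every leaf region used in that round. Also, if it meets a flat $H$, then it contains the optimal point of $\mathcal G$ over $H$.

**Lemma 8** *After $U_0$ unproductive rounds, $W$ is empty.*

*Proof* Say that a node with flat $H$ is *locked* from a given moment if its region contains $W\cap H$ at all later times. We prove the following by downward induction on $s$: once a node of level $s$ is locked, $W$ misses its flat after $U_s$ further unproductive rounds. This suffices, because the root is always locked.

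For a leaf, one unproductive round is enough. Now consider a locked node of level $s-1$. We treat its children in the order of ranks $j=k,\dots,0$. Suppose that $W$ already misses the flats of all children of rank $j+1$, which is vacuous for $j=k$.

Let $H'$ be the flat of a child of rank $j$. A hyperplane of $\mathcal B_{s,j}$ contains $H'$, misses $H'$, or cuts it in the flat of a child of rank $j+1$. Since $W\cap H'$ is convex, the affine function defining each such hyperplane has constant sign on it. Consequently, a cell of $\mathcal A_{s,j}$ that contains one point of $W\cap H'$ contains all of it.

At every later refresh, either $W\cap H'$ is empty or the optimal point over $H'$ belongs to it. Since the parent is locked, the child is locked from the next refresh of level $s$ on. This happens within $w_s$ rounds, simultaneously for all children of rank $j$. By induction, $W$ misses all their flats after $U_s$ further unproductive rounds.

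All ranks are therefore treated within $(k+1)(w_s+U_s)=U_{s-1}$ unproductive rounds. The child of rank 0 has the same flat as its parent, which completes the induction. □

We can now prove the correctness of the algorithm.

**Theorem 9** *For fixed $k$, whenever Algorithm 1 stops, it returns the solution of (P) or correctly reports infeasibility. Each attempt succeeds with probability at least $1/2$.*

*Proof* Every member of $\mathcal G$ is at most $F$. If the test in Line 9 is passed, then $F(y)\le v\le v^*$, so $y$ minimizes $F$ on $C$. If (P) is feasible, $C$ contains a global minimizer, and hence $\nabla F(y)=0$. The answer is therefore correct by Lemma 1.

The vector $x(y)$ can be computed by rational operations. Choose for each index a piece that applies at $y$, and let $Q$ be their sum. Let $I$ be the set of indices using the middle piece, and solve the linear system $\nabla Q(y')=0$. The difference $y'-y$ lies in the kernel of $\sum_{i\in I}a_ia_i^T$. Hence $x_i(y)=\bar x_i-a_i^Ty'$ for $i\in I$, and the other coordinates equal known bounds.

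By Lemmas 7 and 8, $W$ is finally empty with probability $1-o(1)$. Then $\operatorname{opt}(\mathcal G,\mathbb R^k)=(v^*,y^*)$, and the test is passed. There are $\log^{O(1)}n$ calls to Lemma 6, so the probability that one fails is $o(1)$. □

**Theorem 10** *For every fixed $k$, Algorithm 1 solves (P) with $O(n)$ expected work and $O(\log n\log^*n)$ expected depth in the model of Sect. 2.*

*Proof* Attempts are independent, so it suffices to bound one of them. The numbers of nodes, cells, types and sequences (3) are $\log^{O(1)}n$. Each batch of computations involving only these objects takes $\log^{O(1)}n$ work and $O(\log n)$ depth. It remains to account for the lists. Their lengths are bounded below in terms of the largest crossing numbers of Lemma 2, so the estimates hold however the cells are selected.

*Lines 1 and 7.* By (1), level $s-1$ has at most $\rho_s$ nodes. The number of nodes of level $s$ and rank $j$ is thus at most

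$$\rho_s^{1+\kappa(e_0+\dots+e_{j-1})}=\rho_s^{e_j-3}.$$

By Lemma 2, the lists of level $s$ have expected total length $O(n/\rho_s^3)$.

We obtain these lists and their envelopes by finding the types of the entries of level $s-1$, and sorting by node and types. With $\rho_0=1$, this takes $O(n/\rho_{s-1}^2)$ expected work, since $\log\rho_s=O(\rho_{s-1})$. Apart from its calls to Lemma 6, a refresh of level $s$ therefore takes $O(n/\rho_{s-1}^2)$ expected work and $O(h\log n)$ depth.

Level $s$ is refreshed $O((2k+2)^s)$ times. By (1) and (2), the total expected work is $O(n)$ and the total depth is $O(h(2k+2)^h\log n)=O(T\log n)$.

*Line 4.* The envelopes belonging to $\pi(\nu)$ are already stored. Each entry of a leaf list finds its type on level $h+1$. It continues from level $c<T$ to level $c+1$ only if it crosses a cell of $S_c$, which is decided by a table indexed by types. We then sort the entries by leaf and by the types found.

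An entry that stops at level $c<T$ does not cross $\sigma_c$ in any sequence of Line 4. Thus the class of every entry determines its first uncrossed cell, if any, and its piece on that cell. The class sums give all new envelopes, and the new lists are unions of classes.

The expected number of entries reaching level $c+1$ is $O(\rho_c\cdot\rho_c^3\cdot n/\rho_c^8)$, where the first factor bounds the number of leaves. Each entry spends $O(\rho_c)$ operations there. Including level $h+1$, the expected work is $O(n/\rho_h^2)=O(n/T^2)$. Each entry performs only $O(\log\log n)$ consecutive operations, and there is one sort at the end. Hence the depth is $O(\log n)$.

*Line 6.* We proceed in the same way, except that an entry continues only if it crosses the cell $\tau_c$ chosen for its leaf. Its key also records the piece that applies at $y_\nu$. An entry that stops at level $c<T$ has its first uncrossed cell no later than $\tau_c$, whatever $\omega$ is. The class sums therefore give $g_\nu(\omega)$ for *all* $\omega$, each as a known quadratic evaluated at $y_\nu$. This decides (4), within the bounds obtained for Line 4.

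*The programs.* By (1), a round adds at most $\rho_T^4$ terms. The list of each term crosses a cell of $\mathcal A_T$. Thus every program has size at most $n^2$ and expected size $O(Nn/\rho_T^4)$. By (2), there are $2^{O(T)}$ calls to Lemma 6. Since $\rho_T\ge\log n$ and $2^{O(T)}=o(\log n)$, these calls and the writing of their lists take $O(n)$ expected work in total. The calls of Line 5 run in parallel, and so do those of Line 7.

Summing over the $N=O(T)$ rounds gives the stated bounds. Lines 9 and 10 add $O(n)$ work and $O(\log n)$ depth. □

## 4 Optimality of the depth

We now show that the depth in Theorem 10 cannot be reduced. The notation of this section is independent of Sect. 3.

In one step, an algorithm may perform any number of arithmetic operations and sign tests on available values. These values are the inputs, integers of $O(\log n)$ bits, and the results of earlier steps. The choice of operations may depend arbitrarily, and at no cost, on random bits and on the outcomes of earlier tests. This model includes that of Sect. 2.

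**Theorem 11** *Fix $k\ge1$. In this model, an algorithm that always solves (P) correctly, with $O(n)$ expected work on every input, has expected depth $\Omega(\log n\log^*n)$ on some input.*

*Proof* We use the constraints $\sum_ix_i=b$ and $0\le x_i\le d_i$. Any further hyperplanes can fix dummy coordinates.

Append to the algorithm a final sign test of $b-\sum_{i:x_i>0}d_i$. This adds $O(n)$ work and $O(\log n)$ depth. Let the expected work and depth now be at most $\Gamma/10$ and $D/10$, where $n\le\Gamma=O(n)$. We may assume $D\le\log^2n$. Stop the algorithm before it exceeds $\Gamma$ operations or $D$ steps. On every input, it finishes with probability at least $4/5$.

*The inputs.* Let $T=\lfloor(\log^*n)/4\rfloor$ and $K=\lceil3072\,T\Gamma/n\rceil$. Define

$$L_1=16,\qquad\Pi_t=L_1\cdots L_t,\qquad L_{t+1}=16\cdot2^{K\Pi_t}.$$

The numbers $q_t=2K\Pi_t$ satisfy $q_{t+1}\le2^{2^{q_t}}$, so $\Pi_T\le\log n$ for large $n$.

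A *word* has $T$ digits, with digit $t$ in $\{0,\dots,L_t-1\}$. We identify words with consecutive integers in lexicographic order. Divide $J$ into $T$ consecutive blocks of nearly equal size. An index $i$ of block $t$ receives a word $p_i$ as follows. Its first $t-1$ digits are fixed, with all possibilities spread evenly over the block. Digit $t$ is uniform and independent, and the later digits are zero.

Draw an independent uniform word $\theta$, and set

$$\bar x_i=-p_i-\eta_i,\qquad S=\{i:p_i\le\theta\},\qquad b=\sum_{i\in S}d_i,$$

where $\eta_i,d_i\in(0,\frac12)$ are chosen below. The multiplier $y=-\theta-1$ shows that the solution is $x_i=d_i$ on $S$ and $x_i=0$ elsewhere. Let $b_t$ be the formal sum of the variables $d_i$ over the members of $S$ in the first $t$ blocks. It does not depend on $\theta_{t+1},\dots,\theta_T$.

Represent every computed value by a formal numerator and denominator in $\mathbb Z[\bar x,d,b]$. A test finds the sign of their product $P$. Only finitely many such polynomials can arise in $D$ steps, even after $b$ is replaced by a sum of some of the $d_i$.

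View the substituted polynomials as polynomials in $d$. Choose the $\eta_i$ so that no nonzero coefficient vanishes at any possible $\bar x$. Then choose $d_1\gg d_2\gg\dots\gg d_n$ so that every sign is that of the coefficient of the *dominant* monomial. This is the monomial with the least exponent of $d_n$, then of $d_{n-1}$, and so on. By averaging (Yao 1977), fix the random bits so that the algorithm finishes with probability at least $4/5$ over these inputs.

*What a test reveals.* For $P\ne0$, let $P^{(t)}$ be the coefficient of its dominant monomial in the variables $d_i$ of the blocks after $t$. Say that the test *reaches* $t$ if $b-b_t$ divides $P^{(t)}$. Suppose it does not. After substitution for $b$, the dominant coefficient with respect to those variables is the nonzero polynomial $P^{(t)}|_{b=b_t}$. The outcome then does not depend on $\theta_{t+1},\dots,\theta_T$. The same is trivially true if $P=0$.

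Let $s_t$ be the first step containing a test that reaches $t$, or $\infty$ if there is none. By induction on the steps, the transcript before step $s_t$ depends only on the words $p_i$ and on $\theta_1,\dots,\theta_t$. Dominant coefficients are multiplicative, and $(b-b_{t+1})^{(t)}=b-b_t$. Hence $s_t\le s_{t+1}$. If the algorithm finishes, its last test gives $s_T\le D$.

Put $\Delta=\lfloor\frac12\log n\rfloor$, and call $t<T$ *fast* if $s_{t+1}$ is finite and at most $s_t+\Delta$. We claim that each $t$ is fast with probability at most $1/7$.

*Proof of the claim.* Condition on $\theta_1,\dots,\theta_t$. Let $E$ be the set of indices of block $t+1$ whose words begin with these digits, so that $|E|\ge n/(2T\Pi_t)$. Write $L=L_{t+1}$, and let $E(g)$ contain the members of $E$ whose digit $t+1$ is at most $g$. Then $S\cap E=E(\theta_{t+1})$.

There are at most $4^\Gamma$ possible transcripts before step $s_t$. Each determines $n^{O(1)}$ available formal values, and hence $2^{O(\sqrt n\log n)}$ formulas of depth at most $\Delta$ in them. The test polynomial $P$ of such a formula has degree at most $2^{D+\Delta+1}$.

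Collect the sets $Z\cap E$ for which $b-\sum_{i\in Z}d_i$ divides $P^{(t+1)}$ for one of these nonzero polynomials. This gives a family $\mathcal S$, determined by the transcript, with at most $M=2^{O(\sqrt n\log n)}$ members. Call $g$ *good* if $E(g)\in\mathcal S$. If $t$ is fast, then $\theta_{t+1}$ is good. Since $\theta_{t+1}$ is independent of the words and the transcript, it suffices to show that at most $L/8$ values are good, with probability $1-o(1)$.

By Chernoff's bound, with probability $1-o(1)$ every value of digit $t+1$ occurs at least $|E|/(2L)$ times in $E$. Suppose that this holds and that more than $L/8$ values are good. Divide the values into runs of 16. At least $L/256$ runs contain two good values $g<g'$. Choose one pair in each such run. The sets $E(g')\setminus E(g)$ together identify at least $|E|/512$ indices, and specify the run containing the digit of each.

Such a specification is described by a transcript and at most one pair of members of $\mathcal S$ for each run. There are at most $4^\Gamma(M^2+1)^{L/16}=2^{2\Gamma+o(n)}$ descriptions. Each is satisfied with probability at most

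$$(16/L)^{|E|/512}\le2^{-Kn/(1024T)}\le2^{-3\Gamma}.$$

A union bound proves the claim.

By Markov's inequality, with probability at least $5/7$ at most half of the values $t<T$ are fast. On some input this happens and the algorithm also finishes. Therefore $D\ge(T-1)\Delta/2=\Omega(\log n\log^*n)$. □

## 5 Application

Consider a system $s_i=Ms_{i-1}+x_ig$ with state in $\mathbb R^k$ and scalar controls $\ell_i\le x_i\le d_i$. Steering it from $s_0$ to a prescribed state $s_n$ while minimizing $\sum_ix_i^2$ is problem (P), with

$$\bar x=0,\qquad a_i=M^{n-i}g,\qquad b=s_n-M^ns_0.$$

For fixed $k$, prefix products give these data with $O(n)$ work and $O(\log n)$ depth. The bounds of Theorem 10 therefore apply. The cart-centering program considered by Santiago et al. (2019) is an instance of (P) with $k=2$.

## 6 Concluding remarks and future work

For any fixed number of hyperplanes, the projection can be computed with linear expected work and expected depth $O(\log n\log^*n)$. In the arithmetic model of Sect. 4, this depth is optimal for linear work.

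The result is asymptotic. The constants arising from cuttings and quantifier elimination are large, and we have not implemented the algorithm. Two questions are left open: whether a deterministic algorithm attains the same bounds for every fixed $k$, and how small the dependence on $k$ can be made.
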